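# Uniform Lyapunov functions for binary neural networks with a finite number of patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ spins with couplings $J_{ij}=\sum_{\mu,\nu} c_{\mu\nu}\xi_i^\mu\xi_j^\nu$, built from $p$ binary patterns and a symmetric matrix $c$. We ask when the energy can be replaced by a function that defines the same zero temperature dynamics, and whose non-zero changes under single flips have size between 1 and a constant independent of $N$ and of the patterns. This is possible if and only if $c$ satisfies an explicit rank condition, which holds for all semidefinite and almost all symmetric matrices. For Hebb's rule the best constant is $p^{p/2}e^{O(p)}$. The largest number of energy decreasing flips per spin, over all networks with $p$ patterns and all orders of updating, has the same form. If each of the $2^p$ types of sites occurs $N^{1-o(1)}$ times, the longest energy decreasing path of a Hebbian network has length $N^{1+o(1)}\min\{p^{p/2},N\}$.

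## 1 Introduction

Convergence of a symmetric network at zero temperature is usually proved by means of its energy. For a Hopfield network with $N$ spins and $p$ patterns, this argument bounds the number of energy decreasing flips by $O(pN^2)$, whatever the order of updating ([5], see also [4]). For fixed $p$ we know of no bound of smaller order in $N$. With arbitrary weights the number of flips can be exponential [7].

For fixed $p$ and a uniformly random order of updating, Malyshev and Spieksma [12] described the limit $N\to\infty$. Finitely many singular hyperplanes cut the state space into regions, and a typical limiting path is piecewise linear and visits no region twice. A difficulty that recurs in their work (Lemma 2.2, Problem 2 and Lemma 4.3 of [12]) is that the energy is a poor Lyapunov function. A flip next to a singular hyperplane may lower it by order $1/N$, while other flips lower it by order 1.

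Here we ask whether this is a defect of the energy or of the dynamics. *Is there another function, with exactly the same downhill flips, for which all these flips have comparable size, uniformly in $N$?*

We answer this for all the quadratic energies introduced in [12]. Such a function exists precisely under a rank condition on the couplings (Theorem 2.3). When it exists, every order of updating produces only $O(N)$ energy decreasing flips. For Hopfield networks the best ratio between the largest and the smallest step is $p^{p/2}e^{O(p)}$ (Theorem 2.4). We also let $p$ grow as $o(\log N)$. For unbiased random patterns, the exponent of the longest energy decreasing path then rises from 1 to 2, and it reaches 2 at $p\sim 2\log N/\log\log N$ (Theorem 2.5). Finally, for the Hopfield chain of [12] with fixed $p$, we bound the mean time to reach a fixed point by $O(N\log N)$, from every initial state, provided no type of site occurs exactly once (Theorem 2.6).

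Several ideas come from elsewhere. Functions with the same improving moves are the ordinal potentials of game theory [14]. They were used in [10] and [9] to obtain quadratic bounds for local search with sparse interactions. Their duality with closed paths is an argument of Minty [13].

For Hopfield networks, a flip read backwards is a relaxed projection onto a singular hyperplane. The closest earlier results that we know concern such projections: the perceptron boundedness theorem [2], the finite length theorem of Güntürk and Thao [6], and Lipschitz continuity of the Skorokhod map with normal reflection. The convex body in Section 4.3 is adapted from the work of Dupuis and Ishii [3] and Krejčí [11] on the last subject. We add the passage to a function that reproduces every discrete flip, and the sharp order of the constant. These Euclidean arguments do not apply to indefinite energies, for which we give a different proof. The lower bounds for Hopfield networks use the ill-conditioned matrices of Alon and Vu [1], which extend a construction of Håstad [8].

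## 2 Definitions and Main Results

### 2.1 Zero temperature dynamics

Let $\Lambda=\{1,\dots,N\}$, $S(\Lambda)=\{-1,1\}^\Lambda$ and $\mathcal A=\{-1,1\}^p$. Given patterns $\xi^1,\dots,\xi^p\in S(\Lambda)$, put $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\mathcal A$. The sites with $\xi_i=\alpha$ form the *pool* $\alpha$. Its size is $s_\alpha(N)$, and
$$s_*=\min_{\alpha\in\mathcal A}s_\alpha(N).$$
Pools may be empty. Under the standing assumption of [12], $s_*$ is of order $N$.

Let $c$ be a real symmetric $p\times p$ matrix. We write $(u,v)$ for the Euclidean product, and
$$\langle u,v\rangle=(u,cv),\qquad q(u)=\langle u,u\rangle,\qquad J_{ij}=\langle\xi_i,\xi_j\rangle .$$
The *Hopfield network* is the case $c=I$. The energy is
$$H_\Lambda(\sigma)=-\frac1{2N}\sum_{i,j}J_{ij}\sigma_i\sigma_j=-\frac2N\,q(y(\sigma)),\qquad y(\sigma)=\frac12\sum_i\sigma_i\xi_i .$$
A *flip* at site $i$ changes $y$ by $\alpha=-\sigma_i\xi_i\in\mathcal A$. Its *gain* is
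$$q(y+\alpha)-q(y)=2\langle\alpha,y\rangle+q(\alpha)=-\sigma_i\sum_{j\ne i}J_{ij}\sigma_j. \tag{1}$$
The flip is a *descent*, a *tie* or an *ascent* according as its gain is positive, zero or negative. Thus descents lower the energy. At each step the Markov chain $\mathcal L_N$ of [12] selects a uniformly random site. It flips the spin there with probability 1, $1/2$ or 0 in these three cases.

A *path* is any sequence of configurations connected by single flips. Let $D_N$ be the largest number of descents in a path without ascents. This is the worst case over all initial states and all orders of updating.

We shall describe paths by *words*, that is, finite sequences of letters from $\mathcal A$. The *width* of a word is the largest difference between the numbers of letters $\alpha$ and $-\alpha$, over all $\alpha$ and all initial segments.

**Lemma 2.1** *There is a configuration $\sigma^0$ with $\|y(\sigma^0)\|_\infty\le2^p$ such that every word of width at most $s_*/2$ is the sequence of increments of $y$ along a path from $\sigma^0$. The path is closed if every letter occurs as often as its negative. If all pool sizes are even, then $y(\sigma^0)=0$.*

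### 2.2 Uniform Lyapunov functions

**Definition 2.1** A function $\Psi:S(\Lambda)\to\mathbb R$ is a *Lyapunov function with ratio* $K\ge1$ if ties do not change it and
$$1\le\Psi(\sigma)-\Psi(\sigma')\le K$$
for every descent $\sigma\to\sigma'$. We denote the least possible ratio by $K_N$.

Such a function defines the same zero temperature dynamics as $H_\Lambda$. Our question is whether $K_N$ stays bounded. Let $d$ be the Hamming distance.

**Lemma 2.2** *i) For $K\ge1$ we have $K_N\le K$ if and only if every closed path has at most $K$ times as many descents as ascents.*

*ii) A path from $\sigma$ to $\sigma'$ with $U$ ascents has at most $K_N(U+d(\sigma,\sigma'))$ descents. In particular $D_N\le K_NN$.*

Boundedness of $K_N$ is thus a quantitative form of acyclicity, valid for every order of updating. The number of descents between two moments is at most proportional to the distance between the two states. Each flip imposed from outside adds only a constant to this bound.

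### 2.3 General quadratic energies

**Definition 2.2** The matrix $c$ is *regular* if, for every subspace $V$ spanned by a subset of $\mathcal A$,
$$w\in V,\quad\langle w,v\rangle=0\ \text{ for all }v\in V\qquad\Longrightarrow\qquad cw=0 .$$

Equivalently, every principal submatrix of $(\langle\alpha,\beta\rangle)_{\alpha,\beta\in\mathcal A}$ has the same rank as the set of full rows in which it lies.

**Theorem 2.3** *i) If $c$ is regular, there is a constant $K(c)$ such that $K_N\le K(c)$ for all $N$ and all patterns. Hence $D_N\le K(c)N$.*

*ii) If $c$ is not regular, there is $\kappa(c)>0$ such that $K_N\ge\kappa(c)s_*$ for all $N$ and all patterns.*

**Remark 2.1** Positive and negative semidefinite matrices are regular, since for them $q(w)=0$ implies $cw=0$. Almost all symmetric matrices are regular too. Indeed, the Gram determinant of a linearly independent subset of $\mathcal A$ is a polynomial in $c$ that does not vanish at $c=I$.

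**Remark 2.2** If $c$ has integer entries, then by (1) the function $-q(y(\sigma))$ has ratio $O(N)$. For Hopfield networks this gives
$$K_N\le pN. \tag{2}$$
So for rational $c$, and $s_*$ of order $N$, there are just two possibilities. Either $K_N$ is bounded, or it is of order $N$ and the rescaled energy is already optimal up to a constant.

### 2.4 Hopfield networks

In this subsection and the next one, $c=I$.

**Theorem 2.4** *i) For all $N$ and all patterns,*
$$K_N\le4p^2\,(p/4)^{p/2}.$$
*A Lyapunov function with this ratio is $-f(y(\sigma))$, for a convex function $f$ on $\mathbb R^p$ that depends only on $p$.*

*ii) There is an absolute constant $C$ such that $s_*\ge(Cp)^p$ implies*
$$D_N\ge C^{-p}p^{p/2}s_* .$$

*Consequently, the suprema of $K_N$ and of $D_N/N$ over all networks with $p$ patterns are both $p^{p/2}e^{O(p)}$.*

Next we let $p$ depend on $N$.

**Theorem 2.5** *For any sequence of Hopfield networks with $s_*=N^{1-o(1)}$,*
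$$K_N=N^{o(1)}\min\{p^{p/2},N\},\qquad D_N=N^{1+o(1)}\min\{p^{p/2},N\}.$$

The assumption forces $p=o(\log N)$. By Chernoff's bound it holds almost surely when $p=o(\log N)$ and the $\xi_i^\mu$ are independent and unbiased. For such patterns and $p\sim2\theta\log N/\log\log N$ we get
$$D_N=N^{1+\min\{\theta,1\}+o(1)}.$$

### 2.5 Time to reach a fixed point

A *fixed point* of $\mathcal L_N$ is a configuration in which every flip is an ascent.

**Theorem 2.6** *Assume that no pool has size 1. From any initial configuration, the mean number of steps that $\mathcal L_N$ needs to reach a fixed point is at most $C(p)N\log N$, where $C(p)$ depends only on $p$.*

The assumption is the one made in Lemma 2.2 of [12]. The bound covers initial states on singular regions, as well as trajectories that pass through the traps of [12]. Its order in $N$ cannot be improved. Fixed points are constant on pools, so there are boundedly many of them. If half of each pool starts with either sign, reaching any of them requires visiting a given set of about $N/2$ sites, and the coupon collector's bound applies.

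## 3 Examples

**Example 1** For $p=1$ and $c=1$, the construction of Section 4.3 gives $f(y)=y^2$ for $|y|\le1$ and $f(y)=2|y|-1$ otherwise. The function is quadratic next to the singular point and linear elsewhere.

**Example 2** Without regularity, a fixed number of patterns can produce paths of quadratic length. Let $p=3$, take linearly independent $a,b,b'\in\mathcal A$, and define $c$ by
$$q(ta+ub+vb')=2t(u-v)+(u+v)^2 .$$
Here $q(a)=0$ and $\langle a,b\rangle=1$, so $c$ is not regular. The gains of the letters $\pm a$, $b$ and $b'$ are
$$\pm2(u-v),\qquad 2(u+v+t)+1,\qquad 2(u+v-t)+1 .$$
Starting from $(t,u,v)=(0,n+1,n)$, every letter of the word
$$\big(a^n\,b'b'\,(-a)^n\,bb\big)^n$$
is a descent. If the pools have even sizes of at least $6n+2$, Lemma 2.1 gives $D_N\ge2n^2$. By Theorem 2.3, almost every fixed perturbation of this matrix has $D_N=O(N)$.

**Example 3** Let $p=2$ and $c=\operatorname{diag}(1,-1)$. For $y=u(1,1)+v(1,-1)$ we have $q(y)=4uv$. This matrix is not regular, so $K_N$ is of order $N$ when $s_*$ is. Nevertheless $D_N=O(N)$. While $uv<0$, each permitted flip moves $u$ or $v$ in the direction of zero. While $uv>0$, each moves $u$ or $v$ away from zero. At most one descent starts from $uv=0$.

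Thus regularity is sufficient, but not necessary, for a linear bound on $D_N$.

**Problem 1** Determine the possible orders of growth of $D_N$ for matrices that are not regular.

## 4 Proofs

### 4.1 Words and closed paths

*Proof of Lemma 2.1.* Order each pool, and let $\sigma^0$ be $+1$ on its first $\lfloor s_\alpha(N)/2\rfloor$ sites and $-1$ on the others. From each pair $\{\alpha,-\alpha\}$ select one pool, say $\alpha$. Realise the letter $\alpha$ by flipping the first $-1$ in this pool, and the letter $-\alpha$ by flipping its last $+1$. The bound on the width makes this possible. The state of the pool depends only on the difference between the two letter counts. $\square$

*Proof of Lemma 2.2.* Let $\Psi$ have ratio $K$. For a path from $\sigma$ to $\sigma'$ with $D$ descents and $U$ ascents,
$$-Kd(\sigma,\sigma')\le\Psi(\sigma')-\Psi(\sigma)\le-D+KU .$$
This proves ii) and one direction of i).

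For the other direction, give descents, ties and ascents the prices $-1$, $0$ and $K$. By assumption no closed path has negative price. Let $\Psi(\sigma)$ be the least price of a path from $\sigma^0$ to $\sigma$. The increment of $\Psi$ along any flip is at most the price of that flip. Applying this to a flip and to its reverse shows that $\Psi$ has ratio $K$. $\square$

### 4.2 Proofs for general quadratic energies

#### Regular matrices

We use induction on the dimension, which needs a slightly more general setting. A *regular system* consists of a finite-dimensional real space $E$, a symmetric bilinear form $\langle\cdot,\cdot\rangle$ with quadratic form $q$, and a finite set $A$ of non-zero vectors spanning $E$. We require the form to be non-degenerate on every subspace spanned by a subset of $A$. These subspaces are called *flats*. Fix a norm on $E$ with $|a|\le1$ for all $a\in A$.

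For a flat $V$, the pair $(V,A\cap V)$ is again a regular system, and $E=V\oplus V^\perp$ with respect to the form. Let $\pi_V$ be the corresponding projection onto $V$. It is injective on each translate of $V$, and
$$q(y+a)-q(y)=q(\pi_Vy+a)-q(\pi_Vy),\qquad a\in V. \tag{3}$$

**Lemma 4.1** *For each regular system there is $n_0\ge1$ such that $q$ is not constant on any sequence of distinct points $y_0,\dots,y_{n_0}$ with increments in $A$.*

*Proof.* For $E=\{0\}$ the set $A$ is empty, and we take $n_0=1$. Otherwise, by induction, let $n_1$ serve for all proper flats. Suppose that $q$ is constant on distinct points $y_0,\dots,y_n$ with increments $a_t=y_{t+1}-y_t\in A$. By (3), any $n_1$ consecutive increments span $E$. The equations
$$2\langle a_{t+j},\,y_t+a_t+\dots+a_{t+j-1}\rangle+q(a_{t+j})=0,\qquad0\le j<n_1,$$
therefore determine $y_t$ from $(a_t,\dots,a_{t+n_1-1})$. As the points are distinct, $n-n_1+1\le(\#A)^{n_1}$. $\square$

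A *walk* is a sequence $y_0,\dots,y_T$ in $E$, each step of which is labelled *free* or *forced*. A free step must have its increment in $A$ and must not decrease $q$. A forced step is arbitrary, and it has *cost* $1+|y_{t+1}-y_t|$. We write $F$ for the number of free steps and $W$ for the total cost. The walk is *reduced* if no run of consecutive free steps visits a point twice.

**Lemma 4.2** *For each regular system there is $C$ such that $F\le CW$ for every closed reduced walk whose last step is forced.*

*Proof.* The case $E=\{0\}$ is trivial. Assume the lemma for all proper flats.

*Step 1: projection.* Take any reduced walk and any proper flat $V$. Let $F_V'$ be the number of free steps with increment outside $V$. Apply $\pi_V$, relabel these steps as forced, and close the walk by one more forced step. By (3) the result is a reduced walk in $V$. The induction hypothesis gives
$$F\le C_1\big(W+F'_V+1+|\pi_V(y_T-y_0)|\big), \tag{4}$$
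where $C_1$ depends only on the system.

*Step 2: blocks.* Put $\ell(y)=\max\{n_0,|y|/2\}$. A *block* is a reduced walk for which $F+W$ first reaches or exceeds $\ell=\ell(y_0)$ at the last step. In a block,
$$\ell-W\le F\le\ell+1,\qquad |y_0|\le2\ell,\qquad|y_t|\le4\ell+W .$$
We claim that there is $\delta\in(0,1)$ such that every block satisfies
$$W\ge\delta\ell\qquad\text{or}\qquad q(y_T)-q(y_0)\ge\delta\ell^2. \tag{5}$$
Suppose not. For each $n\ge2$ take a block, with parameters $\ell_n,F_n,W_n$, that violates (5) for $\delta=1/n$. Passing to a subsequence, we may assume that $\ell_n$ is bounded or tends to infinity.

Let $\ell_n$ be bounded. A forced step costs at least 1, so $W_n=0$ for large $n$. Along a further subsequence the blocks have the same increments, at least $n_0$ in number, and their starting points converge. In the limiting walk the points are distinct, $q$ does not decrease, and its total increase is zero. This contradicts Lemma 4.1.

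Now let $\ell_n\to\infty$. Then $|y_0|=2\ell_n$ for large $n$, and $F_n/\ell_n\to1$. For $\tau\in[0,1]$, let $\ell_nY_n(\tau)$ be the position just after free step number $\lfloor\tau F_n\rfloor$, or $y_0$ if this number is zero. Uniformly in $\tau$ and $\tau'$,
$$|Y_n(\tau)-Y_n(\tau')|\le|\tau-\tau'|+o(1).$$
Hence a subsequence converges uniformly to a continuous curve $Y$ with $|Y|\ge1$. The forced steps change $q$ by $O(\ell_nW_n)=o(\ell_n^2)$ in total. So the gains of the free steps, which are non-negative, add up to $o(\ell_n^2)$.

Let $A(\tau)=\{a\in A:\langle a,Y(\tau)\rangle=0\}$, and choose $\tau_0$ for which this set has fewest elements. Near $\tau_0$ we have $A(\tau)\subset A(\tau_0)$. Thus $A(\tau)=A(\tau_0)$ on a closed interval $I$ of positive length. The flat $V$ spanned by $A(\tau_0)$ is proper, because $Y\ne0$. Moreover $\pi_VY=0$ on $I$.

There is $\varepsilon>0$ such that $|\langle a,Y\rangle|\ge\varepsilon$ on $I$ for all $a\in A\setminus V$. Consider the part of the block that corresponds to $I$. For large $n$, each of its free steps with increment outside $V$ gains at least $\varepsilon\ell_n$. There are therefore $o(\ell_n)$ such steps. Apply (4) to this part. The left side is $(|I|+o(1))\ell_n$ and the right side is $o(\ell_n)$. This contradiction proves (5).

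*Step 3: summation.* Put $\phi=\operatorname{sgn}(q)\sqrt{|q|}$, and choose $C_2$ with $|\phi(y)|\le C_2|y|$. For a block write $\Delta\phi=\phi(y_T)-\phi(y_0)$.

If $W\ge\delta\ell$, then $F\le2W/\delta$ and $|\Delta\phi|\le7C_2W/\delta$. Otherwise both endpoints have norm at most $5\ell$. Since $q=\phi|\phi|$, the second inequality in (5) then gives $\delta\ell^2\le10C_2\ell\,\Delta\phi$, and so $F\le2\ell\le20C_2\Delta\phi/\delta$. In both cases
$$F\le C_3\,\Delta\phi+C_4W, \tag{6}$$
with $C_3=20C_2/\delta$ and $C_4=(2+7C_2C_3)/\delta$.

Finally take a walk as in the lemma and repeat it $n$ times. The result is reduced, because the last step is forced. Cut it into consecutive blocks and a remainder. The remainder has a bounded number of steps, and $\phi$ is bounded along the walk. Summing (6) gives $nF\le C_4nW+O(1)$. Let $n\to\infty$. $\square$

*Proof of Theorem 2.3 i).* Let $E=\mathbb R^p/\ker c$, and let $A$ be the set of non-zero images of elements of $\mathcal A$. Regularity of $c$ says that this is a regular system.

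Take a closed path with $D$ descents and $U$ ascents. If $U=0$ then $D=0$. Otherwise choose the starting point so that the last flip is an ascent, and map the path to $E$ by $y$. Delete the steps with zero increment, which are ties. Label the ascents as forced and the other steps as free. Then erase loops inside runs of free steps. Since $q$ is monotone along a run, only ties are erased.

Each forced step costs at most 2, so Lemma 4.2 gives $D\le2CU$. The assertion follows from Lemma 2.2. $\square$

#### Matrices that are not regular

*Proof of Theorem 2.3 ii).* In $E=\mathbb R^p/\ker c$, some subspace spanned by images of letters contains a non-zero vector orthogonal to that subspace. Expand this vector in a basis of such images, and use $\mathcal A=-\mathcal A$. We obtain $a_1,\dots,a_k\in\mathcal A$ with linearly independent images, and numbers $z_j>0$ with sum 1, such that
$$\Big\langle a_i,\sum_jz_ja_j\Big\rangle=0,\qquad i=1,\dots,k.$$
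List the numbers $m/z_j$, for $m\ge1$ and $j\le k$, in non-decreasing order, and write the letter $a_j$ for each of them. Among the first $t$ letters, $a_j$ occurs $tz_j+O(1)$ times. If $v_t$ is the sum of these $t$ letters, then $\langle a_j,v_t\rangle$ is bounded uniformly in $t$.

The functionals $\langle a_j,\cdot\rangle$ are linearly independent, so they are all positive at some $u\in2\mathbb Z^p$. Replacing $u$ by a multiple, we may assume that
$$2\langle a_j,u\rangle>2|\langle a_j,y_0+v_t\rangle|+|q(a_j)| \tag{7}$$
for all $j$, all $t$ and all $y_0$ with $\|y_0\|_\infty\le2^p$. Write $u$ as a sum of $n_1$ letters. The number $n_1$ depends only on $c$.

With $y_0=y(\sigma^0)$, consider the closed route
$$y_0\ \to\ y_0+u\ \to\ y_0+u+v_n\ \to\ y_0-u+v_n\ \to\ y_0-u\ \to\ y_0 .$$
The second leg uses the first $n$ letters of our list, and the fourth uses their negatives in reverse order. The other legs use the letters of $u$ or their negatives, $4n_1$ in all. By (1) and (7), the $2n$ steps of the second and fourth legs are descents.

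Every letter occurs as often as its negative, and the width is at most $n+4n_1$. So by Lemma 2.1 we can take $n=\lfloor s_*/2\rfloor-4n_1$ whenever this is positive. Lemma 2.2 gives $K_N\ge n/(2n_1)$. Together with $K_N\ge1$ this proves the assertion. $\square$

### 4.3 Proofs for Hopfield networks

From now on $c=I$, norms and angles are Euclidean, and flats are spanned by subsets of $\mathcal A$.

#### Construction of the Lyapunov function

For a flat $V$ of dimension $k\ge1$ put
$$\Delta_V=\max\frac{p^{k/2}}{\operatorname{vol}(\alpha_1,\dots,\alpha_k)},\qquad\rho_V=k\sqrt p\,\Delta_V .$$
The maximum is over bases of $V$ contained in $\mathcal A$, and vol is the $k$-dimensional volume of the parallelepiped. Put $\Delta_{\{0\}}=1$ and $\rho_{\{0\}}=0$.

Let $\alpha\in\mathcal A\setminus V$ make the angle $\vartheta$ with $V$ (with $\vartheta=\pi/2$ if $V=\{0\}$), and let $V'=V+\mathbb R\alpha$. Adjoining $\alpha$ to a basis shows that $\Delta_{V'}\ge\Delta_V/\sin\vartheta$. Since $\Delta_V\ge1$,
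$$\rho_{V'}\ge\frac{\rho_V+\sqrt p}{\sin\vartheta}. \tag{8}$$
In particular $R=\rho_{\mathbb R^p}$ exceeds $\rho_V$ for every proper flat. The determinant of a $p\times p$ matrix of signs is divisible by $2^{p-1}$, and so
$$R\le2p^{3/2}(p/4)^{p/2}. \tag{9}$$
Define
$$B=\{z\in\mathbb R^p:\ \operatorname{dist}(z,V)^2\le R^2-\rho_V^2\ \text{ for all flats }V\}.$$
This is a closed convex neighbourhood of 0, contained in the ball of radius $R$.

**Lemma 4.3** *If $z\in B$, $\alpha\in\mathcal A$ and $|(\alpha,z)|<p$, then $z+t\alpha\in B$ for all sufficiently small $|t|$.*

*Proof.* The constraints with $\alpha\in V$ are invariant under translation along $\alpha$. It suffices to show that the others are strict at $z$.

Suppose that equality holds for some $V$ with $\alpha\notin V$. Write $z=z'+z''$ with $z'\in V$ and $z''\perp V$. From $|z|\le R$ we get $|z'|\le\rho_V$, and hence
$$|(\alpha,z'')|<p+\sqrt p\,\rho_V\cos\vartheta .$$
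It follows that
$$\operatorname{dist}(z,V)^2-\operatorname{dist}(z,V')^2=\frac{(\alpha,z'')^2}{p\sin^2\vartheta}<\frac{(\sqrt p+\rho_V\cos\vartheta)^2}{\sin^2\vartheta}\le\frac{(\sqrt p+\rho_V)^2}{\sin^2\vartheta}-\rho_V^2 .$$
By (8) the right side is at most $\rho_{V'}^2-\rho_V^2$. Thus $z$ violates the constraint for $V'$, a contradiction. $\square$

*Proof of Theorem 2.4 i).* Let $P(y)$ be the point of $B$ nearest to $y$, and put
$$f(y)=|y|^2-\operatorname{dist}(y,B)^2=\max_{z\in B}\big(2(z,y)-|z|^2\big).$$
This function is convex and has the continuous gradient $2P$. It tends to infinity with $|y|$, because $B$ is a neighbourhood of 0.

Fix $y$ and $\alpha\in\mathcal A$, and set
$$g(t)=(\alpha,P(y+t\alpha)),\qquad h(t)=(\alpha,y)+pt .$$
The function $g$ is continuous and non-decreasing. It vanishes where $f(y+t\alpha)$ is minimal.

If $|g(t)|<p$, then by Lemma 4.3 the point $P(y+t\alpha)$ can be moved within $B$ in both directions $\pm\alpha$. Hence $y+t\alpha-P(y+t\alpha)$ is orthogonal to $\alpha$, which means that $g(t)=h(t)$. By continuity, the non-empty interval $\{|g|<p\}$ must then equal $\{|h|<p\}$. Therefore $g=h$ where $|h|\le p$, and $g\ge p$ where $h\ge p$.

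Now let $y\to y+\alpha$ be a descent or a tie. Its gain is $2\int_0^1h=2h(0)+p\ge0$, while $f$ increases by $2\int_0^1g$.

If $h(0)\le0$, then $|h|\le p$ on $[0,1]$. The increase of $f$ then equals the gain, which is an integer by (1). This case includes all ties. If $h(0)>0$, then $g(t)\ge pt$ on $[0,1]$, and $f$ increases by at least $p$.

In both cases the increase is at most $2\sqrt p\,R$. By (9), $-f(y(\sigma))$ has the stated ratio. $\square$

#### Construction of long paths

By (1), the gains of the letters $\alpha$ and $-\alpha$ at the same point add up to $2p$. Hence:

(∗) *In a pool containing both signs, there is a sign such that flipping any spin of that sign is a descent.*

Starting from $\sigma^0$ and making descents for as long as possible, we therefore end in a configuration that is constant on pools. This gives the crude bound
$$D_N\ge\sum_\alpha\lfloor s_\alpha(N)/2\rfloor\ge s_*-1. \tag{10}$$

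To do better, we first find a direction $w$ in which descents can advance extremely slowly. We use the following result of Alon and Vu [1]: *for every $m$ there is an invertible $m\times m$ matrix with entries $\pm1$ whose inverse has an entry of modulus at least $m^{m/2}2^{-O(m)}$.*

**Lemma 4.4** *For all sufficiently large $k$ there are $w\in\mathbb R^k$, $b\in\{-1,1\}^k$, a probability measure $\pi$ on $\{-1,1\}^k$ and $Z\ge4$ such that, with $M=\|w\|_1$:*

*i) $(b,w)=0$, and $(a,w)\ge1$ for all $a$ in the support of $\pi$;*

*ii) the mean of $\pi$ is $w/Z$;*

*iii) $M=k^{k/2}e^{O(k)}$ and $M^2/(4k)\le Z\le M^2$.*

*Proof.* Let $X$ be such a matrix of order $m=k-2$, and let $\Gamma=(XX^T)^{-1}$. After changing the signs of some rows, we may assume that $\mathbf 1=(1,\dots,1)$ maximises $|X^{-1}e|^2=(e,\Gamma e)$ over sign vectors $e$. Let $a_1,\dots,a_m$ be the rows of $X$, and put $u=X^{-1}\mathbf 1$, $z=\Gamma\mathbf 1$ and $Z=|u|^2$. Then
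$$(a_i,u)=1,\qquad u=\sum_iz_ia_i,\qquad\sum_iz_i=Z .$$
Changing one sign of $\mathbf 1$ does not increase $(e,\Gamma e)$. Hence $\sum_{j\ne i}\Gamma_{ij}\ge0$, and so $z_i>0$.

Averaging over $e$ shows that $Z$ is at least the sum of the squared entries of $X^{-1}$. Cramer's rule and Hadamard's inequality give $|u_i|\le m^{m/2}$. Thus $|u|=k^{k/2}e^{O(k)}$. For large $k$ we have $Z\ge4$ and, after renumbering, $z_1\ge1/2$.

Put $w=(u,-\frac12,-\frac12)$ and $b=(a_1,1,1)$. Let $z_1'=z_1-\frac12$, and $z_i'=z_i$ for $i>1$. Then
$$w=\tfrac12(a_1,-1,-1)+\sum_i\tfrac12z_i'\,\big[(a_i,1,-1)+(a_i,-1,1)\big].$$
The coefficients are non-negative with sum $Z$. Dividing them by $Z$ defines $\pi$. Each sign vector in this sum has product 1 or 2 with $w$, whereas $(b,w)=0$. Finally $|u|\le M\le2\sqrt k\,|u|$, which gives iii). $\square$

Slow motion along $w$ soon uses up the available spins, so its direction has to be reversed repeatedly. We arrange $l$ copies of this motion like the wheels of a counter, with the flips of each copy reversing the next one.

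**Lemma 4.5** *There are absolute constants $C$ and $k_0$ with the following property. If $k\ge k_0$, $l\ge1$, $kl+2\le p$ and $s_*\ge C^pk^{k(l+1)/2}$, then*
$$D_N\ge C^{-p}k^{kl/2}s_* .$$

*Proof.* We construct a continuous motion and then round it to a word.

*Step 1: moves.* Divide the $p$ coordinates into level 0, of size $p-kl\ge2$, and levels $1,\dots,l$, of size $k$. On levels $1,\dots,l$ we use $w,b,\pi$ from Lemma 4.4. On level 0 their roles are played by $w_0=(1,1,0,\dots,0)$, the vector $(1,-1,1,\dots,1)$, and the uniform measure on sign vectors beginning with $1,1$.

For $0\le j\le l$, $\epsilon=\pm1$ and $|\tau|\le1$, the *move* $(j,\epsilon,\tau)$ is the probability measure $\mu$ on $\mathcal A$ under which the levels are independent and:

- level $j$ is $\epsilon a$, where $a$ has law $\pi$;
- level $j+1$, if $j<l$, has independent signs with mean vector $\tau w/M$;
- every other level is $b$ or $-b$ with equal probability.

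We keep real counters $n_\alpha$, initially zero, and put $Y=\sum_\alpha n_\alpha\alpha$. Running a move means increasing each $n_\alpha$ at rate $\mu(\alpha)$. Moves preserve the form
$$Y=(x_0w_0,\ x_1w,\ \dots,\ x_lw).$$
During the move $(j,\epsilon,\tau)$, the coordinate $x_j$ has velocity $\epsilon/Z$ (or $\epsilon$, if $j=0$), and $x_{j+1}$ has velocity $\tau/M$ if $j<l$. The other coordinates stand still. If $\epsilon=\operatorname{sgn}x_j$, then every $\alpha$ in the support of the move satisfies
$$(\alpha,Y)\ge|x_j|-M|x_{j+1}|, \tag{11}$$
where $x_{l+1}=0$.

*Step 2: the schedule.* Let $n$ be the largest even integer not exceeding $Z$, and put
$$\lambda=1+\frac nZ\le2,\qquad\tau_0=\frac{1+\lambda}3\le1,\qquad h=p2^{p+1},\qquad T_j=3h(3M)^{l-j}.$$
Call level $j\ge1$ *loaded* if $|x_j|=T_j$, and *spent* if $|x_j|=\lambda T_j$.

A *tick* of level $j$ runs the move $(j,\operatorname{sgn}x_j,-\tau_0\operatorname{sgn}x_{j+1})$ for time $T_j$, the signs being read at its start. Since $\tau_0T_j/M=(1+\lambda)T_{j+1}$, a tick turns a spent level $j+1$ into a loaded one of the opposite sign.

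A *stroke* of level $j\ge1$ starts with level $j$ loaded and all later levels spent. It consists of $n$ ticks of level $j$, each followed, if $j<l$, by a stroke of level $j+1$. Each of these ticks increases $|x_j|$ by $T_j/Z$. By downward induction on $j$, strokes are well defined and leave levels $j,\dots,l$ spent.

The point $(T_0w_0,\lambda T_1w,\dots,\lambda T_lw)$ has all coordinates in $[-T_0,T_0]$. We reach it from $Y=0$ by running a suitable product measure for time $T_0$. After this *preparation* we perform, $m$ times, a tick of level 0 followed by a stroke of level 1. The number $m$ is chosen below.

Throughout each tick of level $j$ we have $|x_j|\ge T_j$ and $M|x_{j+1}|\le2T_j/3$. So after the preparation, (11) gives
$$(\alpha,Y)\ge h \tag{12}$$
for every $\alpha$ in the support of the current move.

*Step 3: rounding.* Write the letter $\alpha$ each time $n_\alpha$ reaches a new positive integer. Simultaneous letters are written in any order. At every moment, the number of letters $\alpha$ already written differs from $n_\alpha$ by at most 1.

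We bound the width of this word. The reflection $\alpha\mapsto-\alpha$ takes the move $(j,\epsilon,\tau)$ to $(j,-\epsilon,-\tau)$. Successive strokes of a level $j\ge1$ have opposite $\epsilon$. Within a stroke, $\tau_0$ and $-\tau_0$ are used equally often if $j<l$, and $\tau$ plays no role if $j=l$. Hence the ticks of level $j$ in two successive strokes contribute nothing to $n_\alpha-n_{-\alpha}$.

At any moment, the levels $j\ge1$ therefore contribute at most
$$\sum_{j\ge1}2nT_j\le3nT_1\le MT_0$$
to $|n_\alpha-n_{-\alpha}|$. The preparation and level 0 contribute at most $(m+1)T_0$. Allowing for rounding, the width is at most $(m+M+2)T_0$.

Since $k(l+1)\le2p$, the hypothesis with $C$ large implies $s_*\ge4(M+2)T_0$. Take
$$m=\Big\lfloor\frac{s_*}{4T_0}\Big\rfloor\ge\frac{s_*}{8T_0}.$$
The width is then at most $s_*/2$, so Lemma 2.1 realises the word as a path. Along this path $\|y-Y\|_\infty\le2^{p+1}$. By (12), each letter $\alpha$ after the preparation is applied at a point with $(\alpha,y)\ge0$. By (1) it is a descent.

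*Step 4: counting.* The number of these letters is at least the total duration of the ticks minus $2^p$. The ticks of level 0 last longer than $2^p$, and there are $mn^l$ ticks of level $l$. Using $n\ge Z/2\ge M^2/(8k)$, we find
$$D_N\ge mn^lT_l=mT_0\Big(\frac n{3M}\Big)^l\ge\frac{s_*}8\Big(\frac M{24k}\Big)^l .$$
The lemma follows from $M=k^{k/2}e^{O(k)}$ and $kl\le p$. $\square$

*Proof of Theorem 2.4 ii).* For $p\ge k_0+2$, apply Lemma 4.5 with $l=1$ and $k=p-2$, and enlarge $C$. For the remaining values of $p$ use (10). The last assertion of the theorem follows from $D_N\le K_NN$, by taking large pools of equal size $2^{-p}N$. $\square$

*Proof of Theorem 2.5.* Since $2^p\le N/s_*$, every factor $e^{O(p)}$ is $N^{o(1)}$. The upper bounds follow from Theorem 2.4 i), from (2) and from $D_N\le K_NN$. By the last inequality, it remains to bound $D_N$ from below.

We may pass to a subsequence along which
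$$\frac{p\log p}{2\log N}\to\theta\in[0,\infty].$$
If $\theta=0$, use (10). Otherwise fix $0<\gamma<\min\{\theta,1\}$ and an integer $l\ge1$ with $\gamma(l+1)/l<1$. Let $k$ be the largest integer with $k^{kl/2}\le N^\gamma$. Then $k\to\infty$ and $k^{kl/2}=N^{\gamma+o(1)}$.

We have $(kl+2)\log(kl+2)\sim2\gamma\log N$, so $kl+2\le p$ for large $N$. Also, for large $N$,
$$C^pk^{k(l+1)/2}=N^{\gamma(l+1)/l+o(1)}\le s_* .$$
Lemma 4.5 gives $D_N\ge N^{1+\gamma-o(1)}$. Now let $\gamma$ increase to $\min\{\theta,1\}$. $\square$

#### Time to reach a fixed point

*Proof of Theorem 2.6.* Let $\Psi$ be the function of Theorem 2.4 i), and let $K$ be its ratio. Call a configuration *pure* if it is constant on each pool. There are at most $2^{2^p}$ pure configurations. Let $d(\sigma)$ be the distance from $\sigma$ to the nearest one. By (∗), at least $d(\sigma)$ of the flips at $\sigma$ are descents.

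For pure $\eta$ and integers $0\le j\le\log_2N$, consider the set
$$\{\sigma:\ 2^j\le d(\sigma)=d(\sigma,\eta)<2^{j+1}\}.$$
On this set $|\Psi-\Psi(\eta)|\le K(2^{j+1}-1)$. Since $\Psi$ never increases along the chain, at most $2^{j+2}K$ descents start from the set during the whole evolution. Each step from the set is a descent with probability at least $2^j/N$. So the mean total time spent there is at most $4KN$. These sets cover all configurations that are not pure.

Now let $\eta$ be pure and not a fixed point. At each step the chain leaves $\eta$ with probability at least $1/(2N)$. It can return only if it makes no descent in the meantime, and the return must be a tie from a neighbour of $\eta$. As no pool has size 1, every neighbour has a pool containing both signs. At a neighbour, a descent therefore has probability at least $1/N$, while a tie leading to $\eta$ has probability at most $1/(2N)$. Hence the probability of return is at most $1/3$, and the mean total time spent at $\eta$ is at most $3N$.

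The mean time spent outside the fixed points is thus at most
$$2^{2^p}\big(4K(1+\log_2N)+3\big)N,$$
which proves the theorem. $\square$

## References

[1] N. Alon and V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79 (1997), 133–160.

[2] H. D. Block and S. A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26 (1970), 229–235.

[3] P. Dupuis and H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* 35 (1991), 31–62.

[4] P. Floréen, Worst-case convergence times for Hopfield memories. *IEEE Trans. Neural Networks* 2 (1991), 533–535.

[5] F. Fogelman, E. Goles and G. Weisbuch, Transient length in sequential iteration of threshold functions. *Discrete Appl. Math.* 6 (1983), 95–98.

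[6] C. S. Güntürk and N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint (2019).

[7] A. Haken and M. Luby, Steepest descent can take exponential time for symmetric connection networks. *Complex Systems* 2 (1988), 191–196.

[8] J. Håstad, On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7 (1994), 484–492.

[9] S. Heimann, H. P. Hoang and S. Hougardy, Exponential local search in bounded-occurrence MAX-CSP. arXiv:2610.16898 (2026).

[10] A. Kaznatcheev, D. A. Cohen and P. G. Jeavons, Representing fitness landscapes by valued constraints to understand the complexity of local search. *J. Artificial Intelligence Res.* 69 (2020). arXiv:1907.01218.

[11] P. Krejčí, Evolution variational inequalities and multidimensional hysteresis operators. In: *Nonlinear Differential Equations*, Res. Notes Math. 404, Chapman & Hall/CRC (1999), 47–110.

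[12] V. A. Malyshev and F. M. Spieksma, Dynamics in binary neural networks with a finite number of patterns. Part 1: General picture of the asynchronous zero temperature dynamics. *Math. Phys. Electron. J.* 3 (1997).

[13] G. J. Minty, A theorem on $n$-coloring the points of a linear graph. *Amer. Math. Monthly* 69 (1962), 623–624.

[14] D. Monderer and L. S. Shapley, Potential games. *Games Econom. Behav.* 14 (1996), 124–143.
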